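\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\bXi}{\bm{\Xi}}
\DeclareMathOperator{\tr}{tr}
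\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Quantization versus Outage in Wireless Federated Learning: An Unknown SNR Costs a Factor $e$ in the Limit of Strong Bandwidth Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In digital wireless federated learning (FL), a device that does not know its signal-to-noise ratio (SNR) trades quantization accuracy against outage. Yao \emph{et al.} showed that, for fixed-rate orthogonal access under a delay target, this trade-off makes their bound on the optimality gap grow doubly exponentially with the number of devices. We study how far any code on the same links can improve it. The question reduces to sending $d$ Gaussian samples over $\beta d$ real channel uses when only the receiver knows the SNR $\gamma$. For every $\beta\le1$ and $d\to\infty$, we construct one encoder whose distortion is asymptotically at most $(e^{\gamma/(1+\gamma)}/(1+\gamma))^{\beta}$ at all SNRs simultaneously. It loses at most a factor $e$ in $1+\gamma$, or 4.34 dB, against Shannon's bound for an informed transmitter. The construction uses shared randomness and is not claimed to be computationally efficient. A converse valid for all codes shows that the best possible factor tends to exactly $e$ as $\beta\to0$, the limit produced by massive access. Under Rayleigh fading, with a large model and then many devices, the construction gains at least 2.8 dB over every layered digital scheme.
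\end{abstract}

\begin{IEEEkeywords}
Federated learning (FL), outage, joint source-channel coding, bandwidth compression, converse bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{earning} at the network edge turns the radio uplink into part of the training algorithm. In federated learning (FL), many devices send a high-dimensional gradient to a parameter server (PS) in every round, and they must do so before a deadline. With orthogonal access, each added device shrinks the share of all the others. A device in a large network therefore has far fewer channel uses than gradient entries, and it often has to encode without knowing its fading state.

Digital schemes quantize the gradient and protect the bits with a channel code. The effect of packet errors on convergence was studied in \cite{chen}, and quantization under delay and outage constraints in \cite{wang}. Unbiased compression over error-free bit pipes is treated in, e.g., \cite{drive,benbasat}. Yao \emph{et al.} \cite{yao} summarized the damage done by device sampling and outage in a \emph{virtual sum weight}. For fixed-rate transmission they found that the number of quantization bits has to balance quantization error against packet loss, and that the weight grows doubly exponentially with the number of devices. Layered transmission softens this trade-off \cite{shamai,ng}. However, its loss in SNR grows without bound as the range of SNRs to be served widens \cite{tian}.

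Analog schemes degrade gradually. They have been used for FL over fading channels \cite{amiri}, and their limits on unfaded multiple-access channels were studied in \cite{lee,jha}. On a single link with one channel use per Gaussian sample, uncoded transmission is optimal at every SNR \cite{goblick}. With fewer channel uses than samples, linear codes have an error floor, and so do hybrid codes built from finitely many digital layers and a linear layer \cite{mittal,prabhakaran}. Space-filling curves \cite{shannon,bially} can remove the floor at the price of a constant factor in distortion. At $\beta$ channel uses per sample, a factor $C$ in distortion is a factor $C^{1/\beta}$ in SNR, which is prohibitive for small $\beta$. As for converses, the bounds in \cite{reznic,tian} show that an unknown SNR has a cost when $\beta>1$. For $\beta\le1$ they reduce to Shannon's bound for a known SNR \cite{yu}, and we know of no earlier improvement in that range.

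It was thus unclear whether the cost of the quantization--outage trade-off in a large network is zero, finite or unbounded. We show that it is finite and find its limiting value. The contributions are the following.
\begin{itemize}
\item For every $\beta\le1$, we construct codes whose distortion, for large block length, is at most $(e/(1+\gamma))^\beta$ at every SNR $\gamma$. Shannon's bound is $(1+\gamma)^{-\beta}$. The codebook is the image of a sphere under a shared random polynomial map. We place no limit on encoding complexity.
\item We prove a finite-length converse for all codes. It implies that the smallest factor that can replace $e$ at all SNRs tends to $e$ as $\beta\to0$.
\item We derive upper and lower bounds on the virtual sum weight of \cite{yao} over all unbiased orthogonal links. Under Rayleigh fading and massive access, the construction is asymptotically at least 2.8 dB better than every layered digital scheme. Its loss of one nat per complex channel use is asymptotically optimal, in the worst case over the path loss, among encoders that do not know the path loss.
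\end{itemize}

Several tools come from earlier work. Random Gaussian maps were studied as \emph{encoders} in \cite{fyodorov}, whereas our map is the reconstruction rule. The function $\psi$ below is the high-temperature threshold of spherical spin glasses \cite{talagrand06}. Our encoder is a likelihood encoder \cite{song}. Its analysis adds one measurement at a time as in \cite{reeves}, and uses overlap concentration \cite{barbier} and a Hamilton--Jacobi comparison \cite{mourrat}. The converse starts from an entropy identity of stochastic localization \cite{eldan}.

Section II gives the model and Section III two preliminary lemmas. Section IV states the construction and the converse, Section V applies them to FL, and Section VI concludes. The longer proofs are in the appendices.

\emph{Notation:} Vectors and matrices are bold. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\succeq$ is the semidefinite order. Information is measured in nats, $\KL$ is relative entropy, and $\varphi_v$ is the density of $\cN(0,v)$.

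\section{System Model and Communication Framework}

\subsection{Federated Learning Model}
As in \cite{yao}, $K$ devices minimize $F=\sum_k\alpha_kF_k$ on $\R^d$, where $\alpha_k>0$ and $\sum_k\alpha_k=1$. Each $F_k$ is $\mu$-strongly convex and $L$-smooth, and its minimizer is within distance $\delta$ of the minimizer $\bw^*$ of $F$. In round $m$, a fresh random set $\mathcal S_m$ of $N$ devices is drawn, which contains device $k$ with probability $r_k>0$. The PS receives an estimate $\hat\bg_k$ of $\nabla F_k(\bw_m)$ from each $k\in\mathcal S_m$ and sets
\begin{equation}\label{eq:update}
\bw_{m+1}=\bw_m-\eta\sum_{k\in\mathcal S_m}\frac{\alpha_k}{r_k}\hat\bg_k .
\end{equation}

\subsection{Uplink Transmission Model}
The selected devices divide a bandwidth $B$ equally and have a delay target $T_{\max}$. Each has $n=2BT_{\max}/N$ real channel uses, so the \emph{bandwidth ratio} $n/d$ decreases as $1/N$. The fading coefficient $h\sim\mathcal{CN}(0,1)$ is constant during a round and is known only to the PS. After phase compensation and scaling, the link is
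\begin{equation}\label{eq:channel}
\by=\sqrt\gamma\,\bx+\bz,\qquad \bz\sim\cN(\mathbf 0,\bI_n),\qquad \E\|\bx\|^2\le n,\qquad \gamma=\bar\gamma|h|^2 .
\end{equation}
The mean SNR $\bar\gamma$ depends on the path loss. At fixed transmit power it is proportional to $N$, since each device occupies the bandwidth $B/N$.

An \emph{unbiased link with factor $\Omega$} maps each unit vector $\bg\in\R^d$ to an input $\bx$, and maps $(\by,h)$ to an output $\hat\bg$, so that
\begin{equation}\label{eq:link}
\E\hat\bg=\bg,\qquad \E\|\hat\bg\|^2\le\Omega .
\end{equation}
Private and shared randomness are allowed, and the expectations include the fading. A gradient is sent as its direction and its norm. We assume that the norm, a single scalar, reaches the PS separately at no cost. The delay calculation in \cite{yao} likewise neglects its two scalar range parameters.

The digital scheme of \cite{yao} sends $b+1$ bits per entry at a fixed rate and rescales a received packet by the inverse of its success probability $p$. It is an unbiased link with\footnote{The expression in \cite{yao} has $2\bar\gamma$ in place of $\bar\gamma$, which does not affect the discussion.}
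\begin{equation}\label{eq:fixed}
\Omega\ge\frac1p=\exp\Big(\frac{2^{2(b+1)d/n}-1}{\bar\gamma}\Big).
\end{equation}

\subsection{A Common Figure of Merit}
For links with factors $\Omega_k$, define the virtual sum weight $g=\sum_k\alpha_k\Omega_k/r_k$. The weight in \cite{yao} has $1/p_k$ in place of $\Omega_k$, and the convergence argument given there carries over. Indeed, put $e_m=\E\|\bw_m-\bw^*\|^2$. By Jensen's inequality, the sum in \eqref{eq:update} has second moment at most
\[
\sum_k\frac{\alpha_k\Omega_k}{r_k}\E\|\nabla F_k(\bw_m)\|^2\le2L^2g\,(e_m+\delta^2).
\]
Unbiasedness and strong convexity give $e_{m+1}\le(1-\eta\mu)e_m+2\eta^2L^2g(e_m+\delta^2)$. Hence, for $\eta<\mu/(2L^2g)$,
\begin{equation}\label{eq:gap}
\limsup_{m\to\infty}\ \E F(\bw_m)-F(\bw^*)\le\frac{\eta L^3\delta^2g}{\mu-2\eta L^2g}.
\end{equation}
Quantization and outage enter \eqref{eq:gap} only through $\Omega$. We ask how small $\Omega$ can be.

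\section{Preliminaries}

\subsection{Reduction to a Gaussian Source}
A \emph{$(d,n)$ code} is a possibly randomized map from a source $\bs\sim\cN(\mathbf 0,\bI_d)$ and independent shared randomness $\omega$ to an input $\bx\in\R^n$ with $\E\|\bx\|^2\le n$. It does not depend on $\gamma$. Its distortion on the channel \eqref{eq:channel} at a fixed SNR $\gamma$ is
\[
D(\gamma)=\frac1d\,\E\big\|\bs-\E[\bs\mid\by,\omega]\big\|^2 .
\]
This function is nonincreasing. Comparing the rate-distortion function with the capacity gives Shannon's bound
\begin{equation}\label{eq:shannon}
D(\gamma)\ge(1+\gamma)^{-n/d}.
\end{equation}

\begin{lemma}\label{lem:reduction}
Write $\bar D=\E D(\bar\gamma|h|^2)$.
\begin{enumerate}
\item[(a)] An unbiased link with factor $\Omega$ yields a code with $1-\bar D\ge(d-1)/(d\Omega)$.
\item[(b)] A code with $1-\bar D>2/d$ yields an unbiased link with $\Omega\le\big(\sqrt{1-\bar D}-\sqrt{2/d}\big)^{-2}$.
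\end{enumerate}
In both directions, the new encoder is built from the old one without knowledge of $\bar\gamma$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:reduction}.
\end{proof}

\subsection{Gaussian Channel Identities}
It is convenient to realize all SNRs on one probability space. Let $\by_\gamma=\gamma\bx+\bz_\gamma$, where $(\bz_\gamma)_{\gamma\ge0}$ is a standard Brownian motion. Then $\by_\gamma$ is equivalent to \eqref{eq:channel}, and it is a sufficient statistic for the path up to time $\gamma$. We use the filtering equation \cite{liptser} and the relation between information and mean-square error \cite{guo} in the following form.

\begin{lemma}[\cite{liptser,guo}]\label{lem:filter}
Let $\bx$ and $\ba$ be square-integrable random vectors and $\mathcal G$ a $\sigma$-field, jointly independent of $(\bz_\gamma)$. Let $\cF_\gamma$ be generated by $\mathcal G$ and the path of $\by$ up to $\gamma$. Then $\tilde\bz_\gamma=\by_\gamma-\int_0^\gamma\E[\bx\mid\cF_{\gamma'}]\dd\gamma'$ is an $\cF_\gamma$-Brownian motion, and for $\gamma>0$,
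\begin{align}
\mathrm d\,\E[\ba\mid\cF_\gamma]&=\Cov(\ba,\bx\mid\cF_\gamma)\dd\tilde\bz_\gamma,\label{eq:filter}\\
\frac{\mathrm d}{\mathrm d\gamma}\E\tr\Cov(\ba\mid\cF_\gamma)&=-\E\|\Cov(\ba,\bx\mid\cF_\gamma)\|^2,\label{eq:dmmse}\\
2I(\bx;\by_\gamma\mid\mathcal G)&=\int_0^\gamma\E\tr\Cov(\bx\mid\cF_{\gamma'})\dd\gamma'.\label{eq:immse}
\end{align}
\end{lemma}

Since $\Cov(\bx\mid\cF_\gamma)=\gamma^{-2}\Cov(\bz_\gamma\mid\cF_\gamma)$, this matrix has moments of all orders, and its expected trace is at most $n/\gamma$.

\section{The Price of an Unknown SNR}

\subsection{One Encoder for All SNRs}
For $0\le q<1$ and $\gamma\ge0$, define
\[
\psi(q)=-\ln(1-q)-q,\qquad q_\gamma=\frac{\gamma}{1+\gamma},\qquad\text{so that}\qquad\psi(q_\gamma)=\ln(1+\gamma)-\frac\gamma{1+\gamma}.
\]

\begin{theorem}[Construction]\label{thm:code}
Let $0<\beta\le1$, and let $d\to\infty$ with $n/d\to\beta$. There are $(d,n)$ codes with $\|\bx\|^2=n$ such that, uniformly in $\gamma\ge0$,
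\begin{equation}\label{eq:profile}
D(\gamma)\le e^{-\beta\psi(q_\gamma)}+o(1)=\Big(\frac{e^{\gamma/(1+\gamma)}}{1+\gamma}\Big)^{\beta}+o(1).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:code}.
\end{proof}

\begin{remark}
The device and the PS share a random polynomial map from a sphere in $\R^n$ to $\R^d$. The device transmits, without channel coding, a point whose image is close to $\bs$. The channel noise leaves a fraction $q_\gamma^p$ of the energy of the terms of degree $p$. Fine detail, carried by the high degrees, therefore fades gradually as the SNR falls, and there is no outage event. The main work is to prove that the map with the required degree profile covers the source.
\end{remark}

\subsection{A Converse for All Codes}
Define the \emph{loss} of a $(d,n)$ code at SNR $\gamma$ by
\begin{equation}\label{eq:loss}
\ell(\gamma)=\ln(1+\gamma)-\frac dn\big(1-D(\gamma)\big).
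\end{equation}
It is nonnegative by \eqref{eq:shannon}. When $n/d$ is small, it measures the shortfall from capacity in nats per complex channel use. Since $D$ is nonincreasing,
\begin{equation}\label{eq:losslip}
\ell(\lambda\gamma)\le\ell(\gamma)+\ln\lambda\qquad(\lambda\ge1).
\end{equation}

\begin{theorem}[Converse]\label{thm:converse}
For all $d$ and $n$, every $(d,n)$ code satisfies, for every $U>0$,
\begin{equation}\label{eq:converse}
\frac1U\int_0^U\ell(e^u)\dd u\ \ge\ 1-\frac{10+2\ell(e^U)}{U^{1/3}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

\begin{remark}
For small $n/d$, a code can have almost no loss at one chosen SNR. This requires the posterior of $\bs$ to be nearly an isotropic Gaussian. A code that keeps improving as the SNR rises must instead keep $\bs$ correlated with the unresolved part of $\bx$. Over a long range of SNRs, this correlation forces excess posterior variance in up to $n$ directions. Theorem \ref{thm:converse} shows that the excess costs one nat.
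\end{remark}

Call $c\ge1$ an \emph{achievable penalty} at ratio $\beta$ if some sequence of codes with $d\to\infty$ and $n/d\to\beta$ satisfies
\[
\limsup_{d\to\infty}D(\gamma)\le\Big(\frac c{1+\gamma}\Big)^\beta\qquad\text{for every }\gamma\ge0 .
\]
Let $c(\beta)$ be the infimum of the achievable penalties.

\begin{corollary}\label{cor:penalty}
For $0<\beta\le1$,
\[
\exp\big(1-18\beta^{1/7}\big)\le c(\beta)\le e .
\]
In particular, $c(\beta)\to e$ as $\beta\to0$, and no constant smaller than $e$ is achievable for all $\beta\le1$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:code} gives the upper bound. Let $c\le e$ be achievable and put $U=\beta^{-3/7}\ge1$. We use $D\le1$ when $1+\gamma<c$, and $1-e^{-x}\ge x-x^2/2$ for $x\ge0$ otherwise. For $\gamma\le e^U$ this gives
\[
\limsup_{d\to\infty}\ell(\gamma)\le\ln c+\frac\beta2\ln^2(1+\gamma)\le\ln c+2\beta U^2=\ln c+2\beta^{1/7}\le3 .
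\]
Since $\ell(\gamma)\le\ln(1+\gamma)$, we may pass to the upper limit in \eqref{eq:converse}. The result is $\ln c+2\beta^{1/7}\ge1-16\beta^{1/7}$.
\end{proof}

\begin{remark}\label{rem:digital}
Call a scheme \emph{layered digital} if it maps the source to messages, sends them with a reliable broadcast code, and reconstructs only from the messages decodable at the actual SNR. If these carry $R(\gamma)$ nats per complex channel use, its distortion is asymptotically at least $e^{-\beta R(\gamma)}$. For $\gamma_1<\dots<\gamma_J$ and $\gamma_{J+1}=\infty$, the broadcast capacity region requires \cite{tian}
\[
\sum_{j=1}^J\big(\gamma_j^{-1}-\gamma_{j+1}^{-1}\big)e^{R(\gamma_j)}\le1+\gamma_1^{-1}.
\]
With $\gamma_j=2^j$, a penalty $c$ would give $J/(2c)\le3/2$ for every $J$. Hence no layered digital scheme has a finite penalty.
\end{remark}

\section{Consequences for Wireless FL}

\subsection{Limits on the Virtual Sum Weight}
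In this section $\gamma=\bar\gamma|h|^2$ is random. Let $\Omega^*$ be the infimum of the factors of unbiased links.

\begin{corollary}\label{cor:omega}
Let $0<\beta\le1$, and let $d\to\infty$ with $n/d\to\beta$. For each $\bar\gamma>0$,
\begin{equation}\label{eq:omega}
1-\E\,e^{-\beta\psi(q_\gamma)}-o(1)\ \le\ \frac1{\Omega^*}\ \le\ 1-\E(1+\gamma)^{-\beta}+o(1).
\end{equation}
The left side is achieved by an encoder that does not depend on $\bar\gamma$. Its factor satisfies
\begin{equation}\label{eq:onenat}
\frac1{\beta\Omega}\ge\E\ln(1+\gamma)-1-\frac\beta2\,\E\ln^2(1+\gamma)-o(1).
\end{equation}
\end{corollary}
\begin{proof}
Combine Lemma \ref{lem:reduction} with Theorem \ref{thm:code} and \eqref{eq:shannon}. For \eqref{eq:onenat}, use $1-e^{-x}\ge x-x^2/2$ together with $\psi\ge0$ and $\ln(1+\gamma)-1\le\psi(q_\gamma)\le\ln(1+\gamma)$.
\end{proof}

The constant $1$ in \eqref{eq:onenat} cannot be lowered if one encoder must serve arbitrarily wide ranges of path loss.

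\begin{corollary}\label{cor:pathloss}
Let $U\ge1$. Consider unbiased links for $\bar\gamma\in[1,e^U]$ that share one encoder, while their decoders may depend on $\bar\gamma$. For some $\bar\gamma$ in this range,
\[
\frac{d-1}{n\,\Omega}\le\E\ln(1+\gamma)-1+30\,U^{-1/3}.
\]
\end{corollary}
\begin{proof}
Let $\ell$ be the loss of the code in Lemma \ref{lem:reduction}(a). Let $a$ be the maximum of the continuous function $\bar\gamma\mapsto\E\ell(\bar\gamma|h|^2)$ on $[1,e^U]$. It suffices to show that $a\ge1-30U^{-1/3}$, so assume $a<1$.

The event $e^{-1}\le|h|^2\le1$ has probability greater than $1/4$. By \eqref{eq:losslip} and $\ell\ge0$, we get $\ell\le1+4a\le5$ on $[1,e^U]$. Now average over $\ln\bar\gamma\in[0,U]$. Fading shifts this interval by $\ln|h|^2$, and $\E\big|\ln|h|^2\big|\le2$. Therefore Theorem \ref{thm:converse} gives
\[
a\ge\frac1U\int_0^U\ell(e^u)\dd u-\frac{10}U\ge1-\frac{20}{U^{1/3}}-\frac{10}U .\qedhere
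\]
\end{proof}

\subsection{Impact of the Number of Devices}
Following the large-$N$ analysis in \cite{yao}, let $BT_{\max}=Md$ with $M$ fixed, $\alpha_k=1/K$ and $r_k=N/K$. Take equal path losses and a fixed transmit power. Then $\beta=2M/N$, the mean SNR $\bar\gamma$ is proportional to $N$, and
\[
g=\frac{K}{2M}\,\beta\Omega .
\]
Table \ref{tab:compare} compares values of $1/(\beta\Omega)$ when first $d\to\infty$ and then $N\to\infty$. The first row follows from \eqref{eq:fixed}. The last two follow from Corollary \ref{cor:omega}, because $\beta\ln^2\bar\gamma\to0$ and $\E\ln(1+\gamma)=\ln\bar\gamma-C_{\mathrm E}+o(1)$, where $C_{\mathrm E}\approx0.577$ is Euler's constant.

For the second row, apply the proof of Lemma \ref{lem:reduction}(a) with the decoded messages in place of $\by$. With Remark \ref{rem:digital}, it gives $1/(\beta\Omega)\le\E R(\gamma)+o(1)$. The largest expected decodable rate under Rayleigh fading is \cite{shamai,effros}
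\[
2\mathrm E_1(x_0)-2\mathrm E_1(1)-e^{-x_0}+e^{-1},\qquad x_0=\frac2{1+\sqrt{1+4\bar\gamma}},\qquad \mathrm E_1(x)=\int_x^\infty\frac{e^{-t}}t\dd t .
\]
This equals $\ln\bar\gamma-C_{\mathrm D}+o(1)$, where $C_{\mathrm D}=2C_{\mathrm E}+2\mathrm E_1(1)+1-e^{-1}\approx2.225$.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Orthogonal Links under Rayleigh Fading and Massive Access}
\label{tab:compare}
\begin{tabular}{|l|l|l|}
\hline
Scheme & $1/(\beta\Omega)$, up to $o(1)$ & SNR gap to the last row\\
\hline
Fixed rate with $b+1$ bits per entry \cite{yao} & $0$ & unbounded\\
\hline
Any layered digital scheme, $\bar\gamma$ known & $\le\ln\bar\gamma-C_{\mathrm D}$ & at least 7.15 dB\\
\hline
Theorem \ref{thm:code}, $\bar\gamma$ unknown to the encoder & $\ge\ln\bar\gamma-C_{\mathrm E}-1$ & at most 4.35 dB\\
\hline
Any unbiased link & $\le\ln\bar\gamma-C_{\mathrm E}$ & --\\
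\hline
\end{tabular}
\end{table}

\begin{remark}
The best virtual sum weight is $(1+o(1))K/(2M\ln N)$, so the doubly exponential growth in \cite{yao} comes from holding $b$ fixed and is not inherent in orthogonal access. Classical compression to a suitable rate already attains this leading term. The gain from Theorem \ref{thm:code} is in the next term, which sets the required transmit power. It exceeds what any number of digital layers can provide by at least $C_{\mathrm D}-C_{\mathrm E}-1\approx0.648$ nats, or 2.8 dB.
\end{remark}

\section{Conclusion}
For large models and bandwidth ratios $\beta\le1$, the trade-off between quantization and outage can be replaced by a penalty of at most $e$ in $1+\gamma$, valid at all SNRs at once. This constant is optimal as $\beta\to0$.

Three questions remain open. First, we have not determined $c(\beta)$ for fixed $\beta<1$. The lower bound in Corollary \ref{cor:penalty} is informative only for very small $\beta$, while uncoded transmission gives $c(1)=1$. Second, for Rayleigh fading with a known path loss, the best constant is only known to lie between the last two rows of Table \ref{tab:compare}. Third, we give no efficient implementation of the encoder.

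\appendices

\section{Proof of Lemma \ref{lem:reduction}}\label{app:reduction}
The Gaussian Poincar\'e inequality gives $\Var\|\bs\|\le1$. Hence $\E\|\bs\|\ge\sqrt{d-1}$ and $\E(\|\bs\|-\sqrt d)^2\le2$. For any code, put $\hat\bs=\E[\bs\mid\by,h,\omega]$. Then $\E\|\hat\bs\|^2=\E\,\hat\bs^T\bs=d(1-\bar D)$.

(a) Feed $\bs/\|\bs\|$ to the link. By \eqref{eq:link} and the Cauchy--Schwarz inequality,
\[
\sqrt{d-1}\le\E\|\bs\|=\E\,\hat\bg^T\bs=\E\,\hat\bg^T\hat\bs\le\sqrt{\Omega\,d(1-\bar D)} .
\]

(b) We use a random rotation, as in \cite{drive}. Let $\mathbf O$ be a shared Haar orthogonal matrix, and let $\varrho$ be an independent chi variable with $d$ degrees of freedom. Encode $\bs=\varrho\,\mathbf O\bg$, which is standard Gaussian. Output $\hat\bg=\mathbf O^T\hat\bs/a$, where $a=\E[\hat\bs^T\bs/\|\bs\|]$. The law of $\hat\bg$ is invariant under orthogonal maps that fix $\bg$, and $\E\,\hat\bg^T\bg=1$. Hence $\E\hat\bg=\bg$. Finally,
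\[
\E\|\hat\bg\|^2=\frac{d(1-\bar D)}{a^2},\qquad \sqrt d\,a\ge d(1-\bar D)-\sqrt{2d(1-\bar D)},
\]
which gives the stated factor. \hfill$\square$

\section{Proof of Theorem \ref{thm:code}}\label{app:code}

\subsection{The Code}
Put $\xi_\beta(q)=1-e^{-\beta\psi(q)}$. Then
\[
\xi_1(q)=1-(1-q)e^q=\sum_{p\ge2}\frac{p-1}{p!}q^p,\qquad \xi_\beta=1-(1-\xi_1)^\beta .
\]
For $\beta\le1$, the series of $1-(1-x)^\beta$ starts with $\beta x$ and has nonnegative coefficients. Thus $\xi_\beta(q)=\sum_{p\ge2}a_pq^p$ with all $a_p>0$ and $\sum_pa_p=1$. Fix a degree $P$, and set
\[
\xi(q)=\sum_{p=2}^Pa_pq^p,\qquad \nu=1-\xi(1)>0 .
\]
On the sphere $\|\bx\|^2=n$, define the feature vector $\bm\phi(\bx)=\big(\sqrt{a_p}\,(\bx/\sqrt n)^{\otimes p}\big)_{p=2}^P$. It satisfies $\bm\phi(\bx)^T\bm\phi(\bx')=\xi(\bx^T\bx'/n)$. The shared randomness is a matrix $\bG$ with $d$ rows and independent standard Gaussian entries. Let $f_j(\bx)$ be the $j$-th entry of $\bG\bm\phi(\bx)$.

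Consider an auxiliary experiment. Draw $\bx$ uniformly on the sphere and $\bm\zeta\sim\cN(\mathbf 0,\bI_d)$, independently of each other and of $\bG$. Put
\begin{equation}\label{eq:planted}
\tilde\bs=\bG\bm\phi(\bx)+\sqrt\nu\,\bm\zeta .
\end{equation}

\begin{lemma}[Covering]\label{lem:cover}
For fixed $P$, we have $\E\,\KL\big(P_{\tilde\bs\mid\bG}\,\|\,\cN(\mathbf 0,\bI_d)\big)=o(d)$.
\end{lemma}

We first deduce the theorem. Talagrand's inequality \cite{talagrand96} states that any law $Q$ on $\R^d$ can be coupled with $\cN(\mathbf 0,\bI_d)$ at mean squared distance at most $2\KL(Q\|\cN(\mathbf 0,\bI_d))$. Its proof uses successive conditional quantiles, so the coupling can be chosen measurably in $\bG$.

Given $(\bs,\bG)$, the encoder generates $\tilde\bs$ through this coupling. It then draws $\bx$ from its conditional law given $(\tilde\bs,\bG)$ in the auxiliary experiment, and transmits $\bx$. The triple $(\bG,\bx,\tilde\bs)$ has exactly the law of that experiment, and $\E\|\bs-\tilde\bs\|^2=o(d)$.

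In particular, $(\bx,\by)$ is independent of $\bG$. The decoder $\hat\bs=\bG\,\E[\bm\phi(\bx)\mid\by]$ therefore satisfies
\[
\frac1d\E\|\tilde\bs-\hat\bs\|^2=1-\E\big\|\E[\bm\phi(\bx)\mid\by]\big\|^2\le1-\sum_{p=2}^Pa_p\,(\E\,\theta^p)^2,\qquad\theta=\frac{\bx^T\by}{\sqrt n\,\|\by\|}.
\]
The inequality follows by projecting the $p$-th block onto $(\by/\|\by\|)^{\otimes p}$ and applying Jensen's inequality. By the law of large numbers, $\theta\to\sqrt{q_\gamma}$ in probability. Hence, for each $\gamma$,
\[
\limsup_{d\to\infty}D(\gamma)\le1-\xi(q_\gamma)\le e^{-\beta\psi(q_\gamma)}+\nu .
\]
The function $D$ is nonincreasing, and $e^{-\beta\psi(q_\gamma)}$ decreases continuously to $0$. Checking a finite grid of SNRs thus makes the bound uniform in $\gamma$. Since $\nu\to0$ as $P\to\infty$, letting $P$ grow slowly with $d$ proves \eqref{eq:profile}.

\subsection{Proof of Lemma \ref{lem:cover}}
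Add to the auxiliary experiment the observation $\by_\gamma=\gamma\bx+\bz_\gamma$. For $0\le j\le d$, let $\cF_{j,\gamma}$ be generated by $(f_i,\tilde s_i)_{i\le j}$ and the path of $\by$ up to $\gamma$. Define
\[
Z_{j,\gamma}=\int\prod_{i\le j}\frac{\varphi_\nu(\tilde s_i-f_i(\bx'))}{\varphi_1(\tilde s_i)}\;e^{\by_\gamma^T\bx'-\gamma n/2}\dd\bx',\qquad \Phi(j,\gamma)=\E\ln Z_{j,\gamma},
\]
where $\mathrm d\bx'$ is the uniform probability measure on the sphere. We must show that $\Phi(d,0)=o(d)$.

The normalized integrand is the posterior of $\bx$ given $\cF_{j,\gamma}$. Write $\langle\cdot\rangle$ for the average over independent samples $\bx^1,\bx^2,\dots$ from it. Let $\hat\bx$ and $\bLam$ be its mean and covariance, and put
\[
R_{ab}=\frac{(\bx^a)^T\bx^b}n,\qquad Q_{j,\gamma}=\langle R_{12}\rangle=\frac{\|\hat\bx\|^2}n,\qquad \bar q_j(\gamma)=\E\,Q_{j,\gamma}\in[0,1].
\]
Since $\hat\bx$ is a martingale in $\gamma$, the function $\bar q_j$ is nondecreasing. Constants below may depend on $\beta$, $P$ and a fixed upper limit $\Gamma$ for $\gamma$, but not on $j$ or $d$.

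\emph{Step 1: dependence on $\gamma$.} It\^o's formula gives $\mathrm dZ_{j,\gamma}=Z_{j,\gamma}\,\hat\bx^T\mathrm d\by_\gamma$. With $\tilde\bz$ as in Lemma \ref{lem:filter},
\begin{equation}\label{eq:ito}
\ln Z_{j,\gamma}=\ln Z_{j,0}+\frac n2\int_0^\gamma Q_{j,\gamma'}\dd\gamma'+\int_0^\gamma\hat\bx^T\mathrm d\tilde\bz .
\end{equation}
Thus $\partial_\gamma\Phi=\frac n2\bar q_j$, and $\Phi$ is convex in $\gamma$.

Next, $\Phi(0,\gamma)=\gamma n/2-I_0(\gamma)$, where $I_0(\gamma)=I(\bx;\by_\gamma)$ is concave. Write a standard Gaussian vector in $\R^n$ as $\varrho\bx$, with $\varrho\ge0$ independent of $\bx$. Then $\E\varrho^2=1$ and $n\Var\varrho\le1$. If $\by'$ is the channel output for this input, then
\[
\frac n2\ln(1+\gamma)\le I(\bx;\by'\mid\varrho)+I(\varrho;\by'\mid\bx)\le\E I_0(\gamma\varrho^2)+\frac12\ln(1+\gamma).
\]
Concavity of $I_0$ now gives
\begin{equation}\label{eq:initial}
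\Phi(0,\gamma)\le\frac{\gamma n}2-\frac{n-1}2\ln(1+\gamma).
\end{equation}

\emph{Step 2: concentration of $R_{12}$.} We claim that
\begin{equation}\label{eq:overlap}
\max_j\int_0^\Gamma\E\big\langle|R_{12}-\bar q_j(\gamma)|\big\rangle\dd\gamma\to0 .
\end{equation}
First, $\|\bLam\|\le n$ and $\|\hat\bx\|^2\le n$, so
\[
\big\langle(R_{12}-Q_{j,\gamma})^2\big\rangle=\frac{\|\bLam\|^2+2\hat\bx^T\bLam\hat\bx}{n^2}\le\frac{3\|\bLam\|}n .
\]
By \eqref{eq:dmmse}, $\int_0^\infty\E\|\bLam\|^2\dd\gamma\le n$. Hence $\int_0^\Gamma\E\langle(R_{12}-Q_{j,\gamma})^2\rangle\dd\gamma\le3\sqrt{\Gamma/n}$.

Second, $\Var\ln Z_{j,\gamma}=O(n)$ for $\gamma\le\Gamma+1$. By rotation invariance we may fix $\bx$. Then $\ln Z_{j,\gamma}$ is a function of the independent variables $(f_i,\zeta_i)_{i\le j}$ and $\bz_\gamma$. Deleting the $i$-th factor changes it by
\[
\ln\big\langle\varphi_\nu(\tilde s_i-f_i(\bx^1))\big\rangle_{-i}-\ln\varphi_1(\tilde s_i),
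\]
where $\langle\cdot\rangle_{-i}$ is the posterior without that factor and does not depend on $(f_i,\zeta_i)$. By Jensen's inequality, the first term lies between $\ln\varphi_\nu(0)-\langle(\tilde s_i-f_i(\bx^1))^2\rangle_{-i}/(2\nu)$ and $\ln\varphi_\nu(0)$. For fixed $\bx^1$, the variable $\tilde s_i-f_i(\bx^1)$ is centered Gaussian with variance at most $4$. So the change has bounded second moment. Also, $\ln Z_{j,\gamma}$ is $\sqrt n$-Lipschitz in $\bz_\gamma$. The Efron--Stein and Gaussian Poincar\'e inequalities give the variance bound.

Third, put $\kappa=n^{-1/3}$. By \eqref{eq:ito} and the variance bound, the average of $Q_{j,\gamma'}$ over $\gamma'\in[\gamma,\gamma+\kappa]$ has standard deviation $O(1/(\kappa\sqrt n))$. For $\gamma'$ in this interval, the martingale property of $\hat\bx$ gives
\[
\E|Q_{j,\gamma'}-Q_{j,\gamma}|\le2\big(\bar q_j(\gamma+\kappa)-\bar q_j(\gamma)\big)^{1/2}.
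\]
Since $\int_0^\Gamma(\bar q_j(\gamma+\kappa)-\bar q_j(\gamma))\dd\gamma\le\kappa$, we obtain
\[
\int_0^\Gamma\E|Q_{j,\gamma}-\bar q_j(\gamma)|\dd\gamma\le4\sqrt{\Gamma\kappa}+O\big(1/(\kappa\sqrt n)\big)\to0 .
\]
This proves \eqref{eq:overlap}.

\emph{Step 3: dependence on $j$.} The density of $\tilde s_{j+1}$ given $\cF_{j,\gamma}$ and $f_{j+1}$ is $\pi(w)=\langle\varphi_\nu(w-f_{j+1}(\bx^1))\rangle$. Its unconditional law is $\cN(0,1)$. Therefore
\begin{equation}\label{eq:increment}
\Delta_j(\gamma):=\Phi(j+1,\gamma)-\Phi(j,\gamma)=\frac12\ln(2\pi e)+\E\int\pi(w)\ln\pi(w)\dd w\ \in\ \Big[0,\frac12\ln\frac1\nu\Big].
\end{equation}
Consider any sequence of choices of $(d,j,\gamma)$ along which $R_{12}$ converges in probability to a constant $q\in[0,1]$. We show that
\begin{equation}\label{eq:limit}
\limsup\Delta_j(\gamma)\le-\tfrac12\ln(1-\xi(q)).
\end{equation}
Averaging over $f_{j+1}$ expresses $\E\,\pi(w)^k$ as the mean of a centered $k$-dimensional Gaussian density evaluated at $(w,\dots,w)$. Its covariance has diagonal entries $1$ and off-diagonal entries $\xi(R_{ab})$, and it is at least $\nu\bI$. So this density is a bounded continuous function of the $R_{ab}$. Consequently, all moments of $\pi(w)$ converge to those of
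\[
\varphi_{1-\xi(q)}\big(w-\sqrt{\xi(q)}\,\zeta\big),\qquad\zeta\sim\cN(0,1).
\]
These variables all lie in $[0,\varphi_\nu(0)]$, so they converge in law. The function $x\ln(\varphi_\nu(0)/x)$ is continuous and nonnegative on that interval. Fatou's lemma in $w$, together with $\int\pi(w)\dd w=1$, yields
\[
\liminf\Big(-\E\int\pi(w)\ln\pi(w)\dd w\Big)\ge\frac12\ln\big(2\pi e(1-\xi(q))\big),
\]
which is \eqref{eq:limit}.

Define $\Psi(q)=-\beta^{-1}\ln(1-\xi(q))$ on $[0,1]$, and $\Psi(q)=\Psi(1)$ for $q>1$. This function is nondecreasing and has a finite Lipschitz constant $\Lambda_0$. Also $\Psi\le\psi$ on $[0,1)$, because $\xi\le\xi_\beta$. By \eqref{eq:limit} and compactness of $[0,1]$, for every $\varepsilon>0$ we have $\Delta_j(\gamma)\le\frac\beta2\Psi(\bar q_j(\gamma))+\varepsilon$ whenever $\E\langle|R_{12}-\bar q_j(\gamma)|\rangle$ is below a threshold that does not depend on $(d,j,\gamma)$. With \eqref{eq:overlap} and \eqref{eq:increment}, this gives
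\begin{equation}\label{eq:subsolution}
\max_{j<d}\int_0^\Gamma\Big(\Delta_j(\gamma)-\frac\beta2\Psi(\bar q_j(\gamma))\Big)_+\dd\gamma\to0 .
\end{equation}

\emph{Step 4: comparison.} Let $V_d(\tau,\gamma)=\frac2n\Phi(\tau d,\gamma)$, interpolated linearly in $\tau\in[0,1]$. These functions are uniformly Lipschitz and vanish at $(0,0)$. Let $V$ be any locally uniform subsequential limit. It is convex in $\gamma$, and it suffices to prove $V(1,0)\le0$. For $\tau<1$, define
\[
W(\tau,\gamma)=\gamma-(1-\tau)\ln\Big(1+\frac\gamma{1-\tau}\Big).
\]
Direct differentiation gives $\partial_\gamma W\in[0,1)$ and $\partial_\tau W=\psi(\partial_\gamma W)$. Moreover $W(\tau,0)=0$, and $V(0,\gamma)\le W(0,\gamma)$ by \eqref{eq:initial}.

Fix $\varepsilon\in(0,1)$ and put $W_\varepsilon=W+\varepsilon\gamma+(\Lambda_0+1)\varepsilon\tau$. Suppose that $V-W_\varepsilon$ is positive somewhere on $[0,1-\varepsilon]\times[0,\infty)$. Since $V\le\gamma+O(1)$ and $W\ge\gamma-\ln(1+\gamma)$, it attains its maximum at some point $(\tau_0,\gamma_0)$, and $\tau_0>0$. Let $q_*=\partial_\gamma W(\tau_0,\gamma_0)$. By maximality, the right derivative of $V(\tau_0,\cdot)$ at $\gamma_0$ is at most $q_*+\varepsilon$.

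Choose $\varepsilon'>0$ with $\Lambda_0\varepsilon'<\varepsilon$. The right derivative of a convex function is right-continuous. So there is $a>0$ such that the slope of $V(\tau_0,\cdot)$ between $\gamma_0+a$ and $\gamma_0+2a$ is strictly less than $q_*+\varepsilon+\varepsilon'$. The same holds for $V_d(\tau,\cdot)$ when $\tau$ is near $\tau_0$ and $d$ is large in the subsequence. Since $\bar q_j$ is the derivative of $V_d(j/d,\cdot)$ and is nondecreasing,
\[
\bar q_j(\gamma)\le q_*+\varepsilon+\varepsilon'\qquad\text{for }\gamma\le\gamma_0+a\text{ and }j/d\text{ near }\tau_0 .
\]
For small $t>0$, sum $\frac2n\Delta_j(\gamma)$ over $j/d\in[\tau_0-t,\tau_0]$ and average over $\gamma\in[\gamma_0,\gamma_0+a']$, where $a'<a$. Let $d\to\infty$ using \eqref{eq:subsolution}, and then let $a'\to0$. This gives
\[
V(\tau_0,\gamma_0)-V(\tau_0-t,\gamma_0)\le t\,\Psi(q_*+\varepsilon+\varepsilon')\le t\big(\psi(q_*)+\Lambda_0\varepsilon+\Lambda_0\varepsilon'\big).
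\]
By maximality, the left side is at least
\[
W_\varepsilon(\tau_0,\gamma_0)-W_\varepsilon(\tau_0-t,\gamma_0)=t\big(\psi(q_*)+\Lambda_0\varepsilon+\varepsilon\big)+o(t).
\]
This contradicts $\Lambda_0\varepsilon'<\varepsilon$. Hence $V\le W_\varepsilon$, and $V(1-\varepsilon,0)\le(\Lambda_0+1)\varepsilon$. Letting $\varepsilon\to0$ gives $V(1,0)\le0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
If $U<8$, the right side of \eqref{eq:converse} is negative and there is nothing to prove. Assume $U\ge8$, and put $\varepsilon=U^{-1/3}\le\frac12$ and $\ell_*=\ell(e^U)$.

Give the receiver a second observation $\bv_t=t\bs+\bz'_t$, where $\bz'$ is an independent Brownian motion in $\R^d$. We index it by $\sigma=1/(1+t)\in(0,1]$, the variance of an entry of $\bs$ given $\bv_t$. Conditionally on $(\omega,\bv_t,\by_\gamma)$, let $\mathbf m$ be the mean of $\bs$, and let
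\[
\bSig=\Cov(\bs),\qquad\bXi=\Cov(\bs,\bx),\qquad\bLam=\Cov(\bx).
\]
Define
\[
J(\sigma,\gamma)=\frac{d\sigma-\E\tr\bSig}{n\sigma^2},\qquad\bH=\frac{\bSig-\sigma\bI_d}{\sigma^2},
\]
where $d\sigma$ in the numerator is the product of $d$ and $\sigma$. Then $J(1,\gamma)=\ln(1+\gamma)-\ell(\gamma)\ge0$.

\emph{Step 1: the loss controls $\bH$.} Apply \eqref{eq:dmmse} to the observation $\bv_t$. It gives $\partial_\sigma\E\tr\bSig=\E\|\bSig\|^2/\sigma^2$, and hence
\begin{equation}\label{eq:Jsigma}
\partial_\sigma J=-\frac1n\E\|\bH\|^2 .
\end{equation}
We have $I(\bv_t;\by_\gamma\mid\omega)=I(\bs;\bv_t)-I(\bs;\bv_t\mid\by_\gamma,\omega)$. By \eqref{eq:immse} and data processing,
\begin{equation}\label{eq:Jint}
\int_\sigma^1J(\sigma',\gamma)\dd\sigma'=\frac2nI(\bv_t;\by_\gamma\mid\omega)\le\frac2nI(\bx;\by_\gamma\mid\omega)\le\ln(1+\gamma).
\end{equation}
Let $\sigma\to0$, substitute \eqref{eq:Jsigma}, and exchange the order of integration. This yields
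\begin{equation}\label{eq:budget}
\frac1n\int_0^1\sigma\,\E\|\bH\|^2\dd\sigma\le\ell(\gamma).
\end{equation}
Since $J$ is nonincreasing in $\sigma$, we also have
\begin{equation}\label{eq:Jbounds}
\ln(1+\gamma)-\ell(\gamma)\le J(\sigma,\gamma)\le\frac{\ln(1+\gamma)}\sigma .
\end{equation}

\emph{Step 2: averages over the SNR.} Fix $\sigma\in[\varepsilon,1]$ and write $\gamma=e^u$. A subscript $u$ denotes the value at this SNR, and $\cF_u$ is generated by $\omega$, $\bv_t$ and the path of $\by$ up to $e^u$. Define
\[
\bA_u=\frac{e^u}{\sigma^2}\bXi_u\bXi_u^T,\qquad
\bC_u=\frac1{\sigma^2}\Cov(\mathbf m_{U+1}\mid\cF_u),\qquad
\tilde\bLam_u=e^u\bLam_u+\frac{\bI_n}{e^{U+1-u}-1},
\]
where the last two are used for $0\le u\le U$. The law of total covariance and \eqref{eq:filter} give
\begin{equation}\label{eq:HC}
\bH_u=\bC_u+\E[\bH_{U+1}\mid\cF_u],\qquad\bC_u=\E\Big[\int_u^{U+1}\bA_{u'}\dd u'\Bigm|\cF_u\Big].
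\end{equation}
Consider $\tilde\bx=(\by_{e^{U+1}}-\by_{e^u})/(e^{U+1}-e^u)$. It is $\cF_{U+1}$-measurable and equals $\bx$ plus Gaussian noise independent of $(\bs,\bx,\cF_u)$. Thus $\Cov(\mathbf m_{U+1},\tilde\bx\mid\cF_u)=\Cov(\bs,\tilde\bx\mid\cF_u)=\bXi_u$. The conditional covariance of $(\mathbf m_{U+1}/\sigma,\,e^{u/2}\tilde\bx)$ is therefore
\begin{equation}\label{eq:block}
\begin{pmatrix}\bC_u&e^{u/2}\bXi_u/\sigma\\ e^{u/2}\bXi_u^T/\sigma&\tilde\bLam_u\end{pmatrix}\succeq\mathbf 0 .
\end{equation}

By \eqref{eq:dmmse}, $\partial_uJ(\sigma,e^u)=\E\tr\bA_u/n$. With \eqref{eq:Jbounds},
\begin{equation}\label{eq:Aint}
\frac1n\int_0^U\E\tr\bA_u\dd u\ge U-\ell_*-\frac1\sigma .
\end{equation}
Next use \eqref{eq:dmmse}, integration by parts, the monotonicity of $\E\tr\bLam$ in $\gamma$, and \eqref{eq:immse}:
\[
\int_0^U\E\|e^u\bLam_u\|^2\dd u=-\int_1^{e^U}\gamma\,\partial_\gamma\E\tr\bLam\dd\gamma\le\int_0^{e^U}\E\tr\bLam\dd\gamma=2I(\bx;\by_{e^U}\mid\bv_t,\omega).
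\]
The last information equals $I(\bx;\by_{e^U}\mid\omega)-I(\bv_t;\by_{e^U}\mid\omega)$. By \eqref{eq:Jint} and \eqref{eq:Jbounds}, twice this difference is at most
\[
n\big[\sigma\ln(1+e^U)+(1-\sigma)\ell_*\big]\le n(\sigma U+1+\ell_*).
\]
The multiple of $\bI_n$ in $\tilde\bLam_u$ is at most $e^{u-U}$, and $\E\tr(e^u\bLam_u)\le n$. Expanding the square gives
\begin{equation}\label{eq:Lint}
\frac1n\int_0^U\E\|\tilde\bLam_u\|^2\dd u\le\sigma U+4+\ell_* .
\end{equation}

\emph{Step 3: a test matrix.} Let $\kappa_i$ be the singular values of $e^{u/2}\bXi_u/\sigma$, with left and right singular vectors $\mathbf p_i$ and $\mathbf q_i$. There are at most $n$ of them, and $\bA_u=\sum_i\kappa_i^2\mathbf p_i\mathbf p_i^T$. Define the $\cF_u$-measurable matrix
\[
\bT_u=\sigma^{-1/2}\sum_{i:\,\kappa_i^2\ge\varepsilon}\kappa_i\,\mathbf p_i\mathbf p_i^T .
\]
Since $\sigma\ge\varepsilon$, we have $\bA_u\succeq\varepsilon\bT_u\succeq\mathbf 0$.

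Put $c_i=\mathbf p_i^T\bC_u\mathbf p_i$ and $\lambda_i=\mathbf q_i^T\tilde\bLam_u\mathbf q_i$. By \eqref{eq:block}, $c_i\lambda_i\ge\kappa_i^2$. The arithmetic--geometric mean inequality for three terms gives
\[
2(1-\varepsilon)\frac{c_i\kappa_i}{\sqrt\sigma}+\frac{\lambda_i^2}{\sigma^2}\ge3\Big(\frac{(1-\varepsilon)^2c_i^2\lambda_i^2\kappa_i^2}{\sigma^3}\Big)^{1/3}\ge3(1-\varepsilon)\frac{\kappa_i^2}\sigma .
\]
Sum over the indices with $\kappa_i^2\ge\varepsilon$. The omitted indices contribute at most $\varepsilon n$ to $\tr\bA_u$, and $\sum_i\lambda_i^2\le\|\tilde\bLam_u\|^2$. Hence
\begin{equation}\label{eq:pointwise}
2(1-\varepsilon)\tr(\bC_u\bT_u)-\|\bT_u\|^2\ge\frac{2-3\varepsilon}\sigma\big(\tr\bA_u-\varepsilon n\big)-\frac{\|\tilde\bLam_u\|^2}{\sigma^2}.
\end{equation}

\emph{Step 4: the terminal term.} We show that the single matrix $\bH_{U+1}$ in \eqref{eq:HC} cannot cancel $\bC_u$ over the whole range of $u$. Let
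\[
\bar\bT=\int_0^U\bT_u\dd u,\qquad\Theta=\int_0^U\E\tr(\bC_u\bT_u)\dd u .
\]
The trace of a product of two positive semidefinite matrices is nonnegative. So \eqref{eq:HC} and $\bA_{u'}\succeq\varepsilon\bT_{u'}$ imply
\[
\Theta\ge\varepsilon\int_0^U\!\!\int_u^U\E\tr(\bT_{u'}\bT_u)\dd u'\dd u=\frac\varepsilon2\,\E\|\bar\bT\|^2 .
\]
It follows that
\[
2\,\E\tr(\bH_{U+1}\bar\bT)\ge-\varepsilon^2\E\|\bar\bT\|^2-\varepsilon^{-2}\E\|\bH_{U+1}\|^2\ge-2\varepsilon\Theta-\varepsilon^{-2}\E\|\bH_{U+1}\|^2 .
\]
Now integrate $\|\bH_u\|^2\ge2\tr(\bH_u\bT_u)-\|\bT_u\|^2$ and use \eqref{eq:HC}:
\begin{equation}\label{eq:Hlower}
\int_0^U\E\|\bH_u\|^2\dd u\ge2(1-\varepsilon)\Theta-\int_0^U\E\|\bT_u\|^2\dd u-\varepsilon^{-2}\E\|\bH_{U+1}\|^2 .
\end{equation}

\emph{Step 5: conclusion.} Insert \eqref{eq:pointwise}, \eqref{eq:Aint} and \eqref{eq:Lint} into \eqref{eq:Hlower}, and multiply by $\sigma/(nU)$. Since $U=\varepsilon^{-3}$, $\sigma\ge\varepsilon$ and $\varepsilon\le\frac12$,
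\begin{align*}
\frac\sigma{nU}\int_0^U\E\|\bH_u\|^2\dd u+\frac{\varepsilon\sigma}n\E\|\bH_{U+1}\|^2
&\ge(2-3\varepsilon)\Big(1-\varepsilon-\frac{\ell_*+1/\sigma}U\Big)-1-\frac{4+\ell_*}{\sigma U}\\
&\ge1-5\varepsilon-6\varepsilon^2-(\varepsilon^2+2\varepsilon^3)\ell_*\\
&\ge1-(8+\ell_*)\varepsilon .
\end{align*}
Integrate over $\sigma\in[\varepsilon,1]$. Apply \eqref{eq:budget} to both terms on the left, and note that $\ell(e^{U+1})\le\ell_*+1$ by \eqref{eq:losslip}. The result is
\[
\frac1U\int_0^U\ell(e^u)\dd u+\varepsilon(\ell_*+1)\ge1-(9+\ell_*)\varepsilon,
\]
which is \eqref{eq:converse}. \hfill$\square$

\end{document}
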